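# The tradeoff between coordination and bottom-up information flow under arbitrary linear node dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zino, Ye and Anderson observed, for single integrators on a hierarchy, that weights which speed up coordination slow down the spread of information from the bottom layer. We show that such a tradeoff binds every finite-dimensional linear time-invariant consensus network, whatever its topology, weight signs and node dynamics. We require that the network stay stable, with eigenvalues of modulus at most $\Omega$, when any number of its $m$ frontline nodes receive inputs of intensity up to one. Suppose that all modes but one decay at rate $r$ under these loads, and that the network follows a single frontline input of any intensity in $[1/2,1]$ at rate $\rho$. Then $r\rho\le 27\Omega^2/(4m)$. This follows from a bound on the total influence of the frontline, whose constant $27/8$ is optimal on every graph. On the hierarchy with $L$ layers and $N$ nodes, with $\Omega=2$, damped double integrators attain the tradeoff up to an absolute constant for $N^{-1/2}\le r\le 1/(4L)$. On arbitrary graphs, for $\rho\le r$ and $r$ below the inverse-diameter scale, we determine the tradeoff up to factors polylogarithmic in the state dimension.

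## 1. Introduction

A large organization has two tasks. Its members must settle quickly on a common position, and that position must move when one member at the frontline learns something new. Zino, Ye and Anderson (2026) modeled both tasks with diffusively coupled single integrators on a layered hierarchy. For two layers, they computed the rate of autonomous consensus and a first-order expansion of the rate of convergence to a bottom-layer input. The two rates respond in opposite ways to the weight given to superiors. They left deeper hierarchies, optimal design and nontrivial node dynamics for future work.

The question behind these directions is whether the conflict belongs to the model or to the tasks themselves. An organization could use antagonistic weights, give its members memory, assign them different roles, or abandon the hierarchy. Known limitations do not cover this freedom. Tegling, Middleton and Seron (2019) showed that the grounded Laplacian eigenvalue is $O(1/N)$ even on expanders, for undirected graphs with bounded degrees and weights. Tegling, Bamieh and Sandberg (2022) treated identical integrator chains whose gains do not depend on $N$. The limits on dynamic feedback of Tegling, Mitra, Sandberg and Bamieh (2017) concern noise on regular lattices. Moreover, memory does help: momentum accelerates convergence (Polyak, 1964), including in networks with a leader (Devasia, 2019). Yi, Chai and Zhang (2021) found the best worst-case consensus rate achievable with identical node memory, by reducing the network to scalar gain-margin problems.

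Here we optimize over all finite-dimensional linear time-invariant designs. We ask only that the network have a consensus state, and that it remain stable with bounded eigenvalues when many of its $m$ frontline nodes receive the input together. A network that reacts strongly to one report must then absorb $m$ simultaneous reports, and we show that it can do so only by coordinating slowly.

We make three contributions.

1. We prove that the product of the coordination rate and the bottom-up rate is $O(1/m)$ at fixed bandwidth, with an optimal constant in the weak-input limit (Theorem 3). If fast coordination is assumed only in the absence of inputs, the law holds up to the logarithm of the transient prefactor (Theorem 4).
2. We determine the optimal tradeoff, up to absolute constants, on hierarchies of every breadth and depth $L$, for coordination rates between $N^{-1/2}$ and $1/(4L)$ (Theorem 6). The best rate achievable in both tasks is of order $N^{-1/2}$. Single integrators with nonnegative weights achieve only $O(1/N)$.
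3. We identify a packing parameter that replaces $m$ on an arbitrary graph, up to logarithmic factors, when bottom-up flow is the slower task and the coordination rate is below the inverse-diameter scale (Theorem 8).

The proofs draw on several earlier ideas. Conformal mapping for uncertain gains goes back to Tannenbaum (1980), with a spectral version due to Bercovici, Foias and Tannenbaum (1991); Wu et al. (2024) explain its link with momentum. Our topology-dependent bound applies the symmetrization argument of Nisan and Szegedy (1994) to traces, and uses well-separated nodes in the spirit of Aaronson and Ambainis (2005). Our weights combine the weighted tree of Olesker-Taylor and Zanetti (2021) with electrical estimates like those of Belovs (2013). Related square-root barriers are known for lifted Markov processes (Eberle and Lörler, 2024) and for quantum search (Li, 2026). Those results concern Markovian or unitary dynamics, and we assume neither.

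Section 2 describes the communication structure. Section 3 introduces the dynamics and states the problems. Section 4 contains the results, and Section 5 concludes.

## 2. Network model

*Notation.* We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\hat{\mathbb C}$ for the Riemann sphere. The spectrum and spectral radius of a matrix are $\operatorname{sp}(\cdot)$ and $\operatorname{spr}(\cdot)$. Eigenvalues are counted with algebraic multiplicity. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

### 2.1 Communication structure

The organization is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. An edge permits communication in both directions, but a design need not use both. Inputs can arrive at a set $\mathcal F\subseteq\mathcal V$ of $m\ge2$ *frontline* nodes. We denote by $D$ the largest graph distance between two of them.

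**Example 1 (Hierarchy).** The hierarchy of Zino et al. (2026) has depth $L\ge2$ and breadth $M\ge2$. A unit is a clique consisting of a leader and $M$ members. Layer 1 is a single unit. Each member in a layer $l<L$ is joined to the leader of its own unit in layer $l+1$. We take $\mathcal F$ to be the members of layer $L$. Then
$$m=M^L,\qquad m\le N=\frac{(M+1)(M^L-1)}{M-1}\le 3m.$$

### 2.2 Spread of the frontline

A set of nodes is *$R$-separated* if its pairwise distances are at least $R$. The *spread* of the frontline is
$$P=\max\{\,|\mathcal S|R^2:\ \mathcal S\subseteq\mathcal F\text{ is $R$-separated},\ |\mathcal S|\ge2,\ R\ge1\,\}.$$
It satisfies $\max\{m,2D^2\}\le P\le N^3$. For instance, if $m$ chains of command of length $l$ start from a common leader and $\mathcal F$ consists of their ends, then $P=4ml^2$.

## 3. Dynamics and Problem Formulation

### 3.1 Dynamics

Node $j$ has an internal state $z_j\in\mathbb R^{n_j}$ and expresses the scalar position $x_j=c_j^\top z_j$. The states evolve according to
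$$\dot z_j=\sum_{k\in\mathcal V}A_{jk}z_k+b_j\gamma_j(u-x_j).\tag{1}$$
Here $u$ is a constant input, and $A_{jk}=0$ unless $j=k$ or $\{j,k\}\in\mathcal E$. The orders $n_j$ and the real coefficients $A_{jk},b_j,c_j$ are otherwise arbitrary. The total state dimension is $n=\sum_j n_j\ge N$.

The intensities $\gamma_j$ vanish outside $\mathcal F$, and a *load* is a vector $\gamma\in[0,1]^{\mathcal F}$. The coefficients are chosen before the load is known. Let $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$ collect the frontline vectors $b_i$ and $c_i^\top$, padded with zeros. The state matrix of (1) is then
$$A_\gamma=A-B\operatorname{diag}(\gamma)C.$$

**Assumption 1.**

(i) Zero is a simple eigenvalue of $A$, with an eigenvector $v$ such that $c_j^\top v_j=1$ for all $j$.

(ii) For every load, all eigenvalues $\lambda$ of $A_\gamma$ satisfy $\operatorname{Re}\lambda\le0$ and $|\lambda|\le\Omega$.

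We then say that the network has *bandwidth* $\Omega$. Some such normalization is unavoidable, since multiplying $A$ and $B$ by a constant multiplies all rates. No bound is placed on the individual gains.

By (i), the consensus state $uv$ is an equilibrium for every load, and the deviation from it evolves with the matrix $A_\gamma$. Its decay rate is $a(\gamma)=-\max\operatorname{Re}\operatorname{sp}(A_\gamma)$.

**Definition 1.** The network *coordinates at rate* $r>0$ if, for every load, at most one eigenvalue of $A_\gamma$ has real part greater than $-r$. The *bottom-up rates* are
$$\rho_i=\min_{g\in[1/2,1]}a(ge_i),\qquad \rho=\min_{i\in\mathcal F}\rho_i.$$

We call an eigenvalue with real part greater than $-r$ *slow*. In a network that coordinates at rate $r$, a slow eigenvalue is real, because it is unique. Also $r\le\Omega$, because $n\ge2$. The rate $\rho$ is guaranteed when the location of a single input is unknown and its intensity is known within a factor of two.

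Let $\ell^\top A=0$ and $\ell^\top v=1$. The *influences* of the frontline nodes are the entries of $\boldsymbol\pi=B^\top\ell$, and $\Pi=\sum_i\pi_i$ is their total. For small $\gamma\in\mathbb R^{\mathcal F}$, the zero eigenvalue moves to the real eigenvalue
$$-\boldsymbol\pi^\top\gamma+O(\|\gamma\|^2).\tag{2}$$
Thus $\pi_i\ge0$, and $\pi_i$ is the rate, per unit intensity, at which the consensus mode follows a weak input at $i$.

Finally, the transfer matrix $H(s)=C(sI-A)^{-1}B$ satisfies, for all complex $\gamma$,
$$\det(sI-A_\gamma)=\det(sI-A)\det\big(I+\operatorname{diag}(\gamma)H(s)\big),\tag{3}$$
and $H(s)=\mathbf 1\boldsymbol\pi^\top/s+O(1)$ as $s\to0$.

**Remark 1.** The model of Zino et al. (2026) is the case $n_j=b_j=c_j=1$ and $A=W-I$, for a particular reversible stochastic matrix $W$. It has bandwidth 3. By the Courant–Fischer theorem, loads can only move its eigenvalues to the left. Hence its best $r$ in Definition 1 is exactly their autonomous consensus rate, and $\rho_i$ is their bottom-up rate at intensity $1/2$. Their perturbative analysis computes $\pi_i$.

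### 3.2 Problem formulation

The following example shows how node dynamics can trade one rate for the other.

**Example 2 (Inertia).** Let $W$ be a stochastic matrix on $\mathcal G$, with self-loops allowed, and consider
$$\ddot x_j+2r\dot x_j=\sum_k w_{jk}(x_k-x_j)+\gamma_j(u-x_j).\tag{4}$$
Write $\Gamma$ for the $N\times N$ diagonal matrix of intensities. The eigenvalues of (4) are
$$-r\pm\sqrt{r^2-\theta},\qquad\theta\in\operatorname{sp}(I-W+\Gamma).\tag{5}$$
A small $\theta$ gives a rate close to $\theta/(2r)$. Reducing the damping therefore accelerates bottom-up flow, but slows the decay of the oscillatory modes by the same factor.

We ask whether any design does better.

**Problem 1 (Universal tradeoff).** Bound $\rho$ in terms of $r$, $\Omega$ and $m$, for all networks satisfying Assumption 1.

**Problem 2 (Optimal hierarchy).** Determine the achievable rates on the hierarchy, and find a design that attains them.

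**Problem 3 (Role of the topology).** Do the same for an arbitrary graph and frontline.

## 4. Results

### 4.1 Problem I: Universal tradeoff

We first show that the response to weak inputs controls the response to inputs of finite intensity.

**Proposition 1.** *Under Assumption 1, $\rho_i\le2\pi_i$ for every $i\in\mathcal F$.*

**Proof.** Suppose $\rho_i>0$, and put $h=H_{ii}$. If $\pi_i=0$, then $h$ is finite at zero, and (3) makes zero an eigenvalue of every $A_{ge_i}$. Hence $\pi_i>0$.

By (3), $h(s)=-1/g$ implies $s\in\operatorname{sp}(A_{ge_i})$. So $h$ omits $[-2,-1]$ on the half-plane $\operatorname{Re}s>-\rho_i$. The map $w\mapsto-\frac32+\frac14(w+w^{-1})$ sends the unit disc conformally onto $\hat{\mathbb C}\setminus[-2,-1]$. Composing $h$ with its inverse gives a holomorphic map $f$ from the half-plane into the disc, with $f(0)=0$ and $f'(0)=1/(4\pi_i)$. Schwarz's lemma gives $|f(s)|\le|s/(s+2\rho_i)|$. Thus $1/(4\pi_i)\le1/(2\rho_i)$. ∎

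It remains to bound $\Pi$. We apply the same intensity $g$ to all frontline nodes and let $g$ become complex.

Let $E\subset\mathbb C$ be compact, and suppose that a conformal map $\Phi$ sends $\hat{\mathbb C}\setminus E$ onto the unit disc with $\Phi(\infty)=0$. The Green function $G_E$ equals $-\log|\Phi|$ outside $E$ and zero on $E$. It is continuous and subharmonic on $\mathbb C$, and $G_E(s)=\log|s|+O(1)$ at infinity (Ransford, 1995). The next statement is a version of the Bernstein–Walsh inequality for eigenvalues.

**Proposition 2.** *If $\operatorname{sp}(A-gBC)\subseteq E$ for all $g\in[0,1]$, then*
$$G_E(\lambda)\le2\sqrt{|g|}\qquad\text{for all }g\in\mathbb C\text{ and }\lambda\in\operatorname{sp}(A-gBC).$$

**Proof.** Let $U(g)$ be the maximum of $G_E$ over $\operatorname{sp}(A-gBC)$. This function is continuous. Outside a finite set, the eigenvalues are locally holomorphic in $g$, so $U$ is locally a maximum of subharmonic functions. The exceptional points are removable, so $U$ is subharmonic on $\mathbb C$. It vanishes on $[0,1]$. Since the eigenvalues are $O(|g|)$, we also have $U(g)\le\log|g|+O(1)$ at infinity.

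Therefore $U-G_{[0,1]}$ is subharmonic and bounded above on $\mathbb C\setminus[0,1]$, with boundary value zero on the segment. The extended maximum principle yields
$$U(g)\le G_{[0,1]}(g)=\operatorname{arcosh}(|g|+|g-1|)\le\operatorname{arcosh}(1+2|g|)\le2\sqrt{|g|}.\qquad∎$$

We can now solve Problem 1.

**Theorem 3.** *Every network that satisfies Assumption 1 and coordinates at rate $r$ obeys*
$$r\sum_{i\in\mathcal F}\pi_i\le\frac{27}{8}\,\Omega^2.\tag{6}$$
*Consequently,*
$$r\sum_{i\in\mathcal F}\rho_i\le\frac{27}{4}\,\Omega^2\qquad\text{and}\qquad r\rho\le\frac{27\,\Omega^2}{4m}.\tag{7}$$
*For every $\mathcal G$ and $\mathcal F$, the constant in (6) is optimal, even among networks with identical nodes and equal frontline influences.*

**Proof.** We may assume $\Pi>0$. By enlarging $\Omega$ slightly and passing to the limit, we may also assume $r<\Omega$. Write $r=\Omega\sin\phi$ with $0<\phi<\pi/2$, and set
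$$\sigma=\frac{s+r}{\Omega\cos\phi},\qquad\mathcal K=\{s:\operatorname{Re}\sigma\le0,\ |\sigma|\le1\}.$$
If $\operatorname{Re}s\le-r$ and $|s|\le\Omega$, then $|s+r|^2\le\Omega^2-r^2$, so $s\in\mathcal K$. A slow eigenvalue lies in $(-r,0]$. Proposition 2 therefore applies to the half-disc with a segment attached,
$$E=\mathcal K\cup[-r,0].$$

We now compute $G_E$. The Möbius map $\zeta=(1+\mathrm i\sigma)/(1-\mathrm i\sigma)$ sends $\hat{\mathbb C}\setminus\mathcal K$ onto the sector $0<\arg\zeta<3\pi/2$. Hence
$$q=\mathrm i\,\frac{1-\zeta^{2/3}}{1+\zeta^{2/3}}$$
maps $\hat{\mathbb C}\setminus\mathcal K$ conformally onto the right half-plane. For real $s>-r$ we have $q=\tan(\frac23\arctan\sigma)$. In particular $q(\infty)=\sqrt3$, and $(-r,0]$ is sent to $(0,q_0]$, where $q_0=\tan\psi$ and $\psi=2\phi/3$. It follows that
$$y=\sqrt{\frac{q^2-q_0^2}{3-q_0^2}}$$
maps $\hat{\mathbb C}\setminus E$ conformally onto the right half-plane, with $y(\infty)=1$. Thus $G_E=\log|(1+y)/(1-y)|$.

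Near zero, $y^2=\kappa s+O(s^2)$ with $\kappa=2q_0q'(0)/(3-q_0^2)$. We have
$$q'(0)=(1+q_0^2)\frac{2\cos\phi}{3\Omega},\qquad\frac{1+q_0^2}{3-q_0^2}=\frac{\sin\psi}{\sin3\psi}=\frac{\sin\psi}{2\sin\phi\cos\phi}.$$
Concavity of the sine gives $\tan\psi\ge\sin\psi\ge\frac23\sin\phi$. Therefore
$$\kappa=\frac{2\tan\psi\sin\psi}{3r}\ge\frac{8r}{27\Omega^2}.\tag{8}$$

Finally, take $g=-\varepsilon$ with $\varepsilon\downarrow0$. By (2), $A-gBC$ has the positive eigenvalue $\lambda=\Pi\varepsilon+O(\varepsilon^2)$. Proposition 2 gives
$$2\sqrt{\kappa\Pi\varepsilon}\,(1+o(1))=G_E(\lambda)\le2\sqrt\varepsilon.$$
Hence $\kappa\Pi\le1$, and (8) yields (6). Proposition 1 then gives (7). Optimality of the constant is proved in Appendix A. ∎

Inequality (7) describes a budget. An organization that coordinates at rate $r$ has a total responsiveness of at most order $\Omega^2/r$ to share among its frontline. Additional links, negative weights and memory cannot raise this ceiling.

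Definition 1 asks coordination to persist under load. This requirement can be replaced by one on the autonomous system alone. The matrix $Ce^{At}B$ records how the frontline positions evolve after impulses at frontline nodes. When the network reaches consensus, this matrix tends to $\mathbf 1\boldsymbol\pi^\top$, whose induced $\infty$-norm is $\Pi$.

**Theorem 4.** *Let Assumption 1 hold. Suppose that, for some $0<r\le\Omega$ and $K\ge0$,*
$$\|Ce^{At}B-\mathbf 1\boldsymbol\pi^\top\|_\infty\le K\Pi e^{-rt}\qquad(t\ge0).\tag{9}$$
*Then $r\Pi\le400\,\Omega^2\log(e+K)$, and hence $r\rho\le800\,\Omega^2\log(e+K)/m$.*

**Proof.** Assume $\Pi>0$, and put $\delta=r/(4\log(e+K))$. We bound $\operatorname{spr}H$ on both sides of the strip $-r/2\le\operatorname{Re}s\le\delta$.

For the right side, let $E=\{\operatorname{Re}s\le0,\ |s|\le\Omega\}$. Comparison with the full disc gives $G_E(s)\ge\log(|s|/\Omega)$, so $G_E\ge1$ for $|s|\ge e\Omega$. In the right half-disc of radius $e\Omega$, the minimum principle then gives $G_E(s)\ge\operatorname{Re}s/(e\Omega)$. Thus $G_E\ge\delta/(e\Omega)$ on the line $\operatorname{Re}s=\delta$.

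If $\eta\ne0$ is an eigenvalue of $H(s)$, then (3) shows that $s\in\operatorname{sp}(A-gBC)$ for $g=-1/\eta$. Proposition 2 therefore gives
$$\operatorname{spr}H(s)\le4e^2\Omega^2/\delta^2\qquad(\operatorname{Re}s=\delta).$$

For the left side, take Laplace transforms in (9). The function $H(s)-\mathbf 1\boldsymbol\pi^\top/s$ is holomorphic on $\operatorname{Re}s\ge-r/2$, with norm at most $2K\Pi/r$. Hence $\operatorname{spr}H(s)\le2(1+K)\Pi/r$ on $\operatorname{Re}s=-r/2$.

The function $Z(s)=sH(s)/(s-2\delta)$ is holomorphic and bounded in the strip. It obeys both boundary estimates, because $|s|\le|s-2\delta|$ there. Put $Y=\operatorname{spr}Z(0)=\Pi/(2\delta)$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Ransford, 1995, Section 6.4). The three-lines inequality, with $\omega=\delta/(\delta+r/2)$, gives
$$Y\le\left(\frac{4(1+K)\delta}{r}\,Y\right)^{\omega}\left(\frac{4e^2\Omega^2}{\delta^2}\right)^{1-\omega}.$$
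Since $\omega/(1-\omega)=2\delta/r$ and $4\delta\le r$, we obtain
$$Y\le(1+K)^{2\delta/r}\,\frac{4e^2\Omega^2}{\delta^2}\le\frac{4e^{5/2}\Omega^2}{\delta^2}.$$
So $r\Pi\le32e^{5/2}\Omega^2\log(e+K)$, and $32e^{5/2}<400$. Proposition 1 gives the bound on $\rho$. ∎

In particular, transients that are polynomially large in $N$ can improve the tradeoff by at most a factor of order $\log N$.

### 4.2 Problem II: Optimal hierarchy

We show that the dynamics (4), with suitable weights, attain the bound up to a constant. For nonnegative edge conductances $\xi$, write
$$\mathcal Q_\xi(f)=\sum_{\{j,k\}\in\mathcal E}\xi_{jk}(f_j-f_k)^2.$$
The next proposition turns a low-resistance connection between the frontline and a root into a design.

**Proposition 5.** *Let $\mathcal U\supseteq\mathcal F$ be the ball of integer radius $\Delta\ge1$ around a node $o$. Let $\xi$ be conductances on the edges within $\mathcal U$, with sum at most 1, such that*
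$$(f_i-f_o)^2\le\mathcal R\,\mathcal Q_\xi(f)\qquad\text{for all }f\in\mathbb R^{\mathcal U},\ i\in\mathcal F.\tag{10}$$
*Then there is a stochastic matrix $W$ on $\mathcal G$ such that, for every $0<r\le1/(2\Delta)$, system (4) has bandwidth 2, coordinates at rate $r$, and satisfies*
$$\rho\ge\min\left\{r,\ \frac{1}{320\,r(\mathcal R+m+\Delta^2)}\right\}.$$

**Proof.** See Appendix B. ∎

Let $\rho^\star(r)$ be the supremum of $\min\{\rho,r\}$ over all networks (1) on the hierarchy that have bandwidth 2 and coordinate at rate $r$.

**Theorem 6.** *For all $M,L\ge2$ and $0<r\le1/(4L)$,*
$$\min\left\{r,\frac1{17600\,rm}\right\}\le\rho^\star(r)\le\min\left\{r,\frac{27}{rm}\right\}.$$
*The lower bound is achieved by (4), with weights that do not depend on $r$.*

**Proof.** The upper bound is (7). For the lower bound, let $o$ be the top leader and $\Delta=2L-1$. The leader–member edges and the inter-layer edges form a spanning tree. It has $N_l=M^{\lceil l/2\rceil}$ edges at depth $l=1,\dots,2L-1$, and
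$$\sum_l\sqrt{N_l/m}\le\frac{2}{1-2^{-1/2}}<7.$$
Give each edge at depth $l$ the conductance $1/(7\sqrt{N_lm})$. These conductances sum to at most 1. The Cauchy–Schwarz inequality along the path from $i$ to $o$ gives (10) with
$$\mathcal R=\sum_l7\sqrt{N_lm}\le49m.$$
Also $\Delta^2\le4L^2\le5\cdot2^L\le5m$. Proposition 5 applies with $\mathcal R+m+\Delta^2\le55m$. ∎

Since (7) bounds $\rho$ itself, the best bottom-up rate is of order $1/(rN)$ throughout the range $N^{-1/2}\le r\le1/(4L)$. A single parameter, the damping, moves the organization along this curve. The upper bound holds on every graph, so adding links to the hierarchy gains at most a constant factor in this range.

**Corollary 7.** *On the hierarchy with bandwidth 2, the best rate achievable in both tasks is $\sup_r\rho^\star(r)\asymp N^{-1/2}$. In contrast, single integrators $\dot x=(W-I)x+\Gamma(u\mathbf 1-x)$ with any irreducible stochastic $W$ have $\rho\le6/N$.*

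**Proof.** By (7), $\min\{\rho,r\}^2\le27/m$. Conversely, $r=1/(140\sqrt m)$ is at most $1/(4L)$, and Theorem 6 gives $\rho^\star(r)=r$ for this value. For single integrators, $\boldsymbol\pi$ is part of a probability vector. So $\Pi\le1$, and Proposition 1 gives $\rho\le2/m\le6/N$. ∎

### 4.3 Problem III: Role of the topology

When the frontline nodes are far apart, the tradeoff is more severe than (7). It is then governed by the spread $P$.

**Theorem 8.** *Let $\mathcal G$ and $\mathcal F$ be arbitrary.*

*(i) If a network of state dimension $n$ satisfies Assumption 1 and coordinates at rate $r$, then $\hat\rho=\min\{\rho,r\}$ obeys*
$$\hat\rho\le\Omega\,(6n)^{1/4}\exp\left(-\frac{rD}{32\,\Omega}\right)\tag{11}$$
*and*
$$r\hat\rho\le4\cdot10^5\,\frac{\Omega^2\log^2(2n)}{P}.\tag{12}$$

*(ii) There is a stochastic matrix $W$ on $\mathcal G$ such that, for every $0<r\le1/(4D)$, system (4) has bandwidth 2, coordinates at rate $r$, and satisfies*
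$$\rho\ge\min\left\{r,\ \frac1{2240\,rP\log_2^2(2D)}\right\}.$$

**Proof.** For (i), rescale time so that $\Omega=1$. We begin with two observations.

First, the polynomial $\Psi(s)=1+s/4+s^2/16$ is positive on $\mathbb R$ and satisfies
$$|\Psi(s)|\le e^{\operatorname{Re}s/8}\qquad(\operatorname{Re}s\le0,\ |s|\le1).\tag{13}$$
Indeed, with $w=s/4$ and $x=\operatorname{Re}w\in[-\frac14,0]$,
$$|1+w+w^2|^2=1+2x+4x^2-|w|^2\big(1-2x-|w|^2\big)\le1+x.$$

Second, expanding $\operatorname{tr}A_\gamma^k$ in blocks gives a sum over closed walks of $k$ steps in $\mathcal G$, with pauses allowed. The term of a walk depends on $\gamma_i$ only if the walk visits $i$.

*Proof of (11).* For $D\le2$ the right-hand side exceeds 1, so assume $D\ge3$. Choose $i,j\in\mathcal F$ at distance $D$. Put $\alpha_i=\min\{r,a(e_i)\}\ge\hat\rho$, define $\alpha_j$ likewise, and let
$$F(s)=(s+\alpha_i)^2(s+\alpha_j)^2\Psi(s)^{D-3}.$$
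This polynomial has degree $2D-2$. No closed walk with at most that many steps visits both $i$ and $j$, so
$$\operatorname{tr}F(A)+\operatorname{tr}F(A_{e_i+e_j})-\operatorname{tr}F(A_{e_i})-\operatorname{tr}F(A_{e_j})=0.$$
The zero eigenvalue contributes $F(0)\ge\hat\rho^4$ to the first trace. A slow eigenvalue contributes a nonnegative amount to the second trace, and zero to the last two.

Every other eigenvalue $\lambda$ has $\operatorname{Re}\lambda\le-r$. Hence $|\lambda+\alpha_i|$ and $|\lambda+\alpha_j|$ are at most $|\lambda|\le1$, and (13) gives $|F(\lambda)|\le e^{-r(D-3)/8}$. Therefore
$$\hat\rho^4\le4ne^{-r(D-3)/8}\le6ne^{-rD/8}.$$

*Proof of (12).* Put $\Lambda=\log(2n)>1$. If $rD\ge128\Lambda$, then (11) gives $r\hat\rho\le n^{-3}\le1/P$. Otherwise, let $t=\lceil128\Lambda/r\rceil$. Then $t\ge D$, $rt\le129\Lambda$, and
$$\varepsilon:=ne^{-rt/8}\le n(2n)^{-16}.$$
The real function $f(\gamma)=\operatorname{tr}\big(\Psi(A_\gamma)^t\big)$ satisfies, by (13),
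$$|f(\gamma)|\le1+\varepsilon,\qquad f(0)\ge1-\varepsilon,\qquad f(e_i)\le e^{-\hat\rho t/8}+\varepsilon.$$

Choose an $R$-separated set $\mathcal S$ with $|\mathcal S|R^2=P$ and $|\mathcal S|\ge2$. Give each node of $\mathcal S$ intensity 1 independently with probability $p$, and set all other intensities to zero. Let $\varphi(p)$ be the expectation of $f(\gamma)$.

A closed walk of at most $2t$ steps visits at most $d=2t/R\ge2$ nodes of $\mathcal S$. So $\varphi$ is a polynomial of degree at most $d$. Markov's inequality states that such a polynomial satisfies $|\varphi'(0)|\le2d^2\max_{[0,1]}|\varphi|$. Since $\varphi'(0)=\sum_{i\in\mathcal S}(f(e_i)-f(0))$, we get
$$|\mathcal S|\big(1-e^{-\hat\rho t/8}\big)\le2|\mathcal S|\varepsilon+2d^2(1+\varepsilon)\le3d^2.$$
By concavity and $\hat\rho\le r$,
$$1-e^{-\hat\rho t/8}\ge\frac{\hat\rho}{r}\big(1-e^{-rt/8}\big)\ge\frac{\hat\rho}{2r}.$$
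Hence $r\hat\rho\le24(rt)^2/P\le24\cdot129^2\Lambda^2/P$, which proves (12).

*Proof of (ii).* Fix $o\in\mathcal F$, and put $\Delta=2D$ and $J=\lfloor\log_2D\rfloor+1$. Let $\mathcal S_0=\mathcal F$. For $0\le l<J$, let $\mathcal S_{l+1}$ be a maximal $2^{l+1}$-separated subset of $\mathcal S_l$ containing $o$. Then $\mathcal S_J=\{o\}$.

By maximality, each node of $\mathcal S_l\setminus\mathcal S_{l+1}$ is joined to $\mathcal S_{l+1}$ by a shortest path with fewer than $2^{l+1}$ edges. This path stays within distance $\Delta$ of $o$. Starting from zero conductances, add $2^l/(2JP)$ to each edge of each chosen path.

If level $l$ has any path, then $|\mathcal S_l|\ge2$, so $|\mathcal S_l|4^l\le P$. Each level therefore adds a total conductance of at most $1/J$. Each path, with its own added conductances, has resistance at most $4JP$. Every frontline node reaches $o$ using at most one path per level, so (10) holds with $\mathcal R=4J^2P$. Finally, $\mathcal R+m+\Delta^2\le7J^2P$, and Proposition 5 gives the claim. ∎

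For bandwidth 2, state dimension polynomial in $N$, and $r\le1/(4D)$, the optimal $\hat\rho$ is thus $\min\{r,1/(rP)\}$ within a factor $O(\log^2N)$ in either direction. By (11), coordinating faster than order $(\log N)/D$ makes bottom-up flow exponentially slow in $rD$.

## 5. Conclusion

The conflict between coordination and bottom-up information flow is not specific to single integrators or to hierarchies. It binds every linear time-invariant network that tolerates simultaneous inputs within a fixed bandwidth. Node dynamics are still useful, since inertia raises the best common rate on the hierarchy from $O(1/N)$ to order $N^{-1/2}$. No linear time-invariant design of the same bandwidth improves on this by more than a constant.

Several questions remain. We do not know whether the logarithmic factors in Theorem 8 are necessary, or what the best constant in (7) is. On the hierarchy, we have not matched the upper bound for $r>1/(4L)$. Finally, our results reach smooth nonlinear models only through their linearization at consensus. They leave open how much can be gained by mechanisms such as thresholds or alarms.

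## References

Aaronson, S. and Ambainis, A. (2005). Quantum search of spatial regions. *Theory of Computing*, 1, 47–79.

Belovs, A. (2013). Quantum walks and electric networks. arXiv:1302.3143.

Bercovici, H., Foias, C., and Tannenbaum, A. (1991). A spectral commutant lifting theorem. *Transactions of the American Mathematical Society*, 325, 741–763.

Devasia, S. (2019). Accelerated consensus for multi-agent networks through delayed self reinforcement. arXiv:1812.11536.

Eberle, A. and Lörler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

Li, W. (2026). Electrostatic limits on quantum spatial search. arXiv:2610.23560.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 301–313.

Olesker-Taylor, S. and Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

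Polyak, B.T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5), 1–17.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32, 1–16.

Tegling, E., Bamieh, B., and Sandberg, H. (2022). Scale fragilities in localized consensus dynamics. arXiv:2203.11708.

Tegling, E., Middleton, R.H., and Seron, M.M. (2019). Scalability and fragility in bounded-degree consensus networks. arXiv:1907.02717.

Tegling, E., Mitra, P., Sandberg, H., and Bamieh, B. (2017). On fundamental limitations of dynamic feedback control in regular large-scale networks. arXiv:1710.02880.

Wu, W., Chen, J., Jovanović, M.R., and Georgiou, T.T. (2024). Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

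Yi, J.-W., Chai, L., and Zhang, J. (2021). Convergence rate of accelerated average consensus with local node memory: optimization and analytic solutions. arXiv:2110.09678.

Zino, L., Ye, M., and Anderson, B.D.O. (2026). Assessing performance tradeoffs in hierarchical organizations using a diffusive coupling model. arXiv:2603.18701.

## Appendix A. Optimality of the constant in Theorem 3

We realize the conformal map of the proof, approximately, as the transfer function of each node.

*Coupling.* Fix $\delta>0$ and a positive probability vector $\mu$ on $\mathcal V$ that is constant on $\mathcal F$. The Metropolis rule gives an irreducible stochastic matrix $W$ on $\mathcal G$ that is reversible with respect to $\mu$. For every load, the matrix
$$\Theta=\frac{\delta(I-W)+\Gamma}{1+2\delta}$$
is self-adjoint in the $\mu$-weighted inner product, with spectrum in $[0,1]$. By the Courant–Fischer theorem, all its eigenvalues except the smallest are at least some $\theta_0>0$ that depends only on $W$ and $\delta$.

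*Ideal node.* Define $\mathcal K,q,q_0,\kappa$ as in the proof of Theorem 3, with $\Omega=1$. As $r\to0$, we have $q_0\to0$ and, by (8), $r/\kappa\to27/8$. Take $r<1/2$ so small that $q_0^2/3\le\theta_0$. The function
$$h_*=\frac{3-q^2}{q^2-q_0^2}$$
is meromorphic and injective on $\hat{\mathbb C}\setminus\mathcal K$, and vanishes at infinity. Its only pole is at zero, with residue $1/\kappa$.

Along the real axis outside $\mathcal K$, starting at $-r$ and passing through infinity, $q$ increases from $0$ to $\infty$. Hence
$$h_*<-3/q_0^2\ \text{ on }(-r,0),\qquad h_*>-1\ \text{ on }\mathbb R\setminus(\mathcal K\cup[-r,0]).\tag{14}$$

*Rational node.* Note that $-1/2\in\mathcal K$. By Runge's theorem, $h_*-1/(\kappa s)$ is a locally uniform limit on $\hat{\mathbb C}\setminus\mathcal K$ of polynomials in $1/(s+\frac12)$. By symmetrizing and subtracting constants, we can take these to have real coefficients and to vanish at infinity. Adding back $1/(\kappa s)$ gives real, strictly proper rational approximations $h$ of $h_*$.

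Let $X=\{s\in\hat{\mathbb C}:\operatorname{dist}(s,\mathcal K)\ge r^2\}$, a compact set. By Hurwitz's theorem, a sufficiently close approximation $h$ takes each value at most once on $X$, counting multiplicity. By uniform convergence, we can also require it to satisfy the strict inequalities (14) on $X\cap\mathbb R$.

*The network.* Give every node a minimal realization of $h$, with output $x_j$ and input
$$\frac{\delta\sum_kw_{jk}(x_k-x_j)+\gamma_j(u-x_j)}{1+2\delta}.$$
This system has the form (1). Let $\chi$ be the denominator of $h$. Diagonalizing $\Theta$ shows that the eigenvalues of $A_\gamma$ are the roots of the polynomials $\chi\cdot(1+\theta h)$, for $\theta\in\operatorname{sp}(\Theta)$.

For $\theta=0$, the only root in $X$ is a simple root at zero. For $0<\theta\le1$, a root in $X$ solves $h=-1/\theta\le-1$. There is at most one such root, so it is real. By (14), it lies in $(-r,0)$ and can exist only if $\theta<q_0^2/3\le\theta_0$.

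Thus $A_\gamma$ has at most one eigenvalue in $X$, and it lies in $(-r,0]$. All the others are within $r^2$ of $\mathcal K$. At zero load, zero is a simple eigenvalue, and its eigenvector has equal outputs, which are nonzero by minimality. The network therefore satisfies Assumption 1 with bandwidth $1+r+r^2$, and coordinates at rate $r-r^2$.

To first order in the load, the smallest eigenvalue of $\Theta$ is $\theta=\sum_i\mu_i\gamma_i/(1+2\delta)$, and the corresponding root is $-\theta/\kappa$. So $\pi_i=\mu_i/((1+2\delta)\kappa)$. The coordination rate times $\Pi$, divided by the squared bandwidth, equals
$$\frac{(r-r^2)\,\mu(\mathcal F)}{(1+2\delta)\,\kappa\,(1+r+r^2)^2}\ \longrightarrow\ \frac{27}{8}\cdot\frac{\mu(\mathcal F)}{1+2\delta}\qquad(r\to0).$$
Choosing $\delta$ small and $\mu(\mathcal F)$ close to 1 completes the proof. ∎

## Appendix B. Proof of Proposition 5

The tree weights below follow the construction of Olesker-Taylor and Zanetti (2021).

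*Weights.* For $j\in\mathcal U$, put
$$\nu_j=\frac1{|\mathcal U|}+\frac{\mathbb 1\{j\in\mathcal F\}}m+\sum_k\xi_{jk},$$
so that $\nu(\mathcal U)\le4$. Take a breadth-first spanning tree of $\mathcal U$ rooted at $o$. Let $\mathcal T_j$ be the subtree rooted at $j$, and let $j'$ be the parent of $j\ne o$. Obtain $\bar\xi$ from $\xi$ by adding $\nu(\mathcal T_j)/\Delta$ to each edge $\{j,j'\}$, and set
$$\mu_j=\nu_j+\frac{2\nu(\mathcal T_j)}{\Delta}\ \ge\ \sum_k\bar\xi_{jk}.$$
For distinct $j,k\in\mathcal U$, let $w_{jk}=\bar\xi_{jk}/\mu_j$, and complete these rows to sum 1 with self-loops.

A node outside $\mathcal U$ puts weight 1 on a neighbor closer to $o$. These nodes only add the eigenvalue $1\ge r^2$ to $I-W+\Gamma$, by block triangularity. On $\mathcal U$, this matrix is self-adjoint in the $\mu$-weighted inner product, with quadratic form
$$\mathcal Q_{\bar\xi}(f)+\sum_j\mu_j\gamma_jf_j^2.$$
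Let $0\le\theta_1\le\theta_2\le\dots\le3$ be its eigenvalues there.

*Coordination.* Each node belongs to at most $\Delta$ subtrees $\mathcal T_k$ with $k\ne o$. Hence $\mu(\mathcal T_j)\le3\nu(\mathcal T_j)$ for $j\ne o$, and $\mu(\mathcal U)\le5\nu(\mathcal U)\le20$. The Cauchy–Schwarz inequality along tree paths gives
$$\sum_j\mu_j(f_j-f_o)^2\le\Delta\sum_{j\ne o}\mu(\mathcal T_j)(f_j-f_{j'})^2\le3\Delta^2\mathcal Q_{\bar\xi}(f).\tag{15}$$
The Courant–Fischer theorem, applied to the hyperplane $f_o=0$, yields $\theta_2\ge1/(3\Delta^2)>r^2$ for every load.

By (5), at most one eigenvalue of (4) has real part greater than $-r$. All eigenvalues have nonpositive real part and modulus at most $\max\{2r,\sqrt3\}\le2$. At zero load, zero is a simple eigenvalue, with eigenvector $x=\mathbf 1$, $\dot x=0$. So the network has bandwidth 2 and coordinates at rate $r$.

*Bottom-up rate.* Fix $i\in\mathcal F$. Using (15), (10) and $\mu_i\ge1/m$ in turn,
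$$\begin{aligned}
\sum_j\mu_jf_j^2&\le6\Delta^2\mathcal Q_{\bar\xi}(f)+40f_o^2\\
&\le(6\Delta^2+80\mathcal R)\,\mathcal Q_{\bar\xi}(f)+80f_i^2\\
&\le160(\mathcal R+m+\Delta^2)\Big(\mathcal Q_{\bar\xi}(f)+\tfrac12\mu_if_i^2\Big).
\end{aligned}$$
Thus $\theta_1\ge1/(160(\mathcal R+m+\Delta^2))$ whenever $\gamma_i\ge1/2$. By (5), $a(\gamma)\ge\min\{r,\theta_1/(2r)\}$, which gives the stated bound. ∎
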